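# The Convergence Boundary of Adam via a Trajectory-to-Drift Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which discount factors $(\beta_1,\beta_2)$ make the unmodified Adam optimizer converge. Earlier work gives sufficient conditions and counterexamples that do not meet. We consider smooth non-convex averages of $n$ functions on $\mathbb R^d$, sampled with replacement, with strong growth constant $\rho$. For $d\ge2$ and $\beta_1^2<\beta_2$, we locate the critical value of $1/(1-\beta_2)$ up to universal constants. Apart from a logarithm that we also identify, it equals $\min\{\rho^2d,\ n+\sqrt{n\rho}\,d^{1/4}\}$. Above this value Adam converges on every problem in the class, and below it Adam can drive the objective to infinity. The boundary has three regimes, and we find the exact leading constant in each. We also show that when $\beta_1^2>\beta_2$ and $n$ is large, Adam diverges under arbitrarily small relative noise. A corollary gives the asymptotically exact error floor of Adam under bounded variance.

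## 1. Introduction

Machine learning models are commonly trained by minimizing $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$ using sampled gradients $g_t=\nabla f(x_t;\xi_t)$. The usual tool is Adam (Kingma & Ba, 2015). Starting from $m_0=v_0=0$, it performs the coordinate-wise update

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
x_{t+1}&=x_t-\eta_t\Delta_t, & \Delta_t&=\frac{m_t/(1-\beta_1^t)}{\nu+\sqrt{v_t/(1-\beta_2^t)}},
\end{aligned}\tag{1}
$$

where $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\nu>0$. The discount factors set two memory lengths,

$$N_1=\frac1{1-\beta_1},\qquad N=\frac1{1-\beta_2}.$$

This paper asks which choices of them lead to convergence.

One approach reads Adam as a discounted online learner (Ahn et al., 2024; Ahn & Cutkosky, 2024). With a discounted-to-dynamic reduction, Xie et al. (2026) derive several sufficient conditions on $(\beta_1,\beta_2)$ for non-smooth objectives, and suggest that $\beta_2\ge\beta_1^2$ is essential without clipping. Their algorithms use scalar normalization, random scaling, and either clipping or damping. They do not prove that any of their conditions is necessary.

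A second approach keeps the algorithm intact. Reddi et al. (2018) showed that for every fixed pair with $\beta_1^2<\beta_2$, Adam fails on some problem. Shi et al. (2021) and Zhang et al. (2022; 2026) fixed the problem class first, and proved convergence for large $\beta_2$ and divergence for small $\beta_2$. This establishes a phase transition, but leaves a gap between the two regions. We close that gap for sampling with replacement.

**Our Result I: Location of the Boundary.** Consider smooth averages of $n$ functions with $\mathbb E\|\nabla f\|^2\le\rho\|\nabla F\|^2$, and put $K=\rho\sqrt{d-1}$. For $d\ge2$ and $\beta_1^2<\beta_2$, the transition occurs within universal constant factors of $N=N_\star$, where

$$
N_\star=\begin{cases}\dfrac{n\ln(1+K^2/n)}{\ln K},&K\le n,\\[2mm] \sqrt{nK},&K>n.\end{cases}\tag{2}
$$

General stochastic objectives correspond to $n=\infty$, where $N_\star=K^2/\ln K$. We also obtain the exact leading constant in each of three regimes (Table 1). One dimension behaves differently: there $\beta_2>(1-1/\rho)^2$ suffices, and this is asymptotically sharp.

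**Our Result II: Coupling Condition and Error Floor.** If $\beta_1^2>\beta_2$ and $n$ is large, Adam diverges in two dimensions for every $\rho>1$. So the classical coupling condition cannot be dropped. Under variance $\sigma^2$ and for fixed $d\ge2$, the worst-case limiting gradient norm is asymptotically

$$\sigma\left(\frac{d-1}{8eN\ln N}\right)^{1/4}.$$

**Techniques.** We reduce convergence to a static question about the mean update under independent gradients, which we call the *drift*. Two observations then give matching bounds.

*(i)* Removing one sample from the second-moment average raises the expected preconditioner by a factor of at most $1/\sqrt{\beta_2}$. This determines when a coordinate can drift uphill.

*(ii)* Up to a small error, the drift is proportional to a clipped mean of the gradient. A coordinate can climb quickly only after its denominator has forgotten the last large gradient, which takes about $N\ln N$ steps. This determines how fast it climbs, and hence whether it can outweigh the descending coordinates.

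**Organization.** Section 2 gives the reduction. Section 3 bounds the uphill drift of one coordinate. Section 4 states the conditions for Adam, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2. Trajectory-to-Drift Reduction

We first fix the problem class, then pass from trajectories to the drift, and finally to a single coordinate. Proofs are in Appendix B.

### 2.1 Setup

We run (1) with $\eta_t=\eta/\sqrt t$. Norms on $\mathbb R^d$ are Euclidean.

**Assumption 1.** The samples $\xi_t$ are i.i.d. and uniform on $\{1,\dots,n\}$. The value $n=\infty$ allows an arbitrary distribution. For some $L<\infty$, every $\nabla f(\cdot;\xi)$ is $L$-Lipschitz. The sampled gradient is square-integrable with mean $\nabla F$, and $F$ is bounded below.

**Assumption 2.** For all $x$, $\ \mathbb E\|\nabla f(x;\xi)\|^2\le\rho\|\nabla F(x)\|^2$.

Let $\mathcal C(n,d,\rho)$ be the class of problems satisfying both assumptions. Write $\Phi(z)=z^2/(\nu+z)$.

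**Definition 1.** Adam *converges on* $\mathcal C(n,d,\rho)$ if, for every problem in the class, every $x_1$ and every $\eta>0$, there is a constant $C$ such that

$$\frac1T\sum_{t=1}^T\mathbb E\,\Phi(\|\nabla F(x_t)\|)\le\frac{C\ln T}{\sqrt T}\qquad\text{for all }T\ge2\text{ and all }\nu>0.$$

It *diverges on* the class if, for all $\eta,\nu>0$, there are a problem in the class and an $x_1$ such that, with probability at least $0.99$, $F(x_t)\to\infty$ while $\nabla F(x_t)$ stays equal to a fixed nonzero vector.

The constant $C$ is independent of $\nu$, so convergence does not rely on a large stabilizer.

### 2.2 Reduction to the Drift

Call a random variable or vector *admissible* if it is a function of a uniform index in $\{1,\dots,n\}$. For $n=\infty$ we require only square-integrability. For a scalar $X$, write $\mu=\mathbb EX$ and $s^2=\mathbb EX^2$. Admissibility implies $X^2\le ns^2$.

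Let $X_0,X_1,\dots$ be independent copies of $X$, indexed by lag, and define

$$a_k=(1-\beta_1)\beta_1^k,\qquad b_k=(1-\beta_2)\beta_2^k,$$

$$m=\sum_{k\ge0}a_kX_k,\qquad v=\sum_{k\ge0}b_kX_k^2,\qquad h_\nu(X)=\mathbb E\,\frac{m}{\nu+\sqrt v}.$$

We apply the drift $h_\nu$ to vectors coordinate-wise. It is the Adam vector field of Dereich & Jentzen (2024), and it satisfies $h_\nu(\lambda X)=h_{\nu/\lambda}(X)$ for $\lambda>0$.

When $\beta_1^2<\beta_2$, Cauchy–Schwarz gives

$$|m|\le B\sqrt v,\qquad B^2=\sum_k a_k^2/b_k<\infty.\tag{3}$$

In that case $h_0(X)=\lim_{\nu\downarrow0}h_\nu(X)$ exists, and equals $\mathbb E[m/\sqrt v]$ whenever $s>0$.

**Theorem 1 (Trajectory-to-Drift Reduction).**

*(a) Let $\beta_1^2<\beta_2$. Suppose that for some $\kappa>0$,*

$$\langle\mathbb Eg,h_\nu(g)\rangle\ge\kappa\,\Phi(\|\mathbb Eg\|)\tag{4}$$

*for all $\nu>0$ and all admissible $g$ with $\mathbb E\|g\|^2\le\rho\|\mathbb Eg\|^2$. Then Adam converges on $\mathcal C(n,d,\rho)$. If Assumption 2 is replaced by $\mathbb E\|\nabla f\|^2\le\rho_1\|\nabla F\|^2+\sigma^2$ with $\rho_1<\rho$, then almost surely*

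$$\liminf_{t\to\infty}\|\nabla F(x_t)\|^2\le\frac{\sigma^2}{\rho-\rho_1}.$$

*(b) Let $(\beta_1,\beta_2)$ be arbitrary and $n<\infty$. Suppose that for every $\nu>0$ some admissible $g$ has $\mathbb E\|g\|^2<\rho\|\mathbb Eg\|^2$ and $\langle\mathbb Eg,h_\nu(g)\rangle<0$. Then Adam diverges on $\mathcal C(n,d,\rho)$.*

The problems built in part (b) are infinitely differentiable and have bounded sampled gradients.

### 2.3 Reduction to One Coordinate

From now on, except in Theorem 5, assume $\beta_1^2<\beta_2$, $n\ge3$ and $\rho\ge2$. Put

$$q=1-\sqrt{\beta_2},\qquad \delta=\min\{\sqrt q,\ q\sqrt n\},\qquad \omega=\sum_ka_kb_k=\frac1{N+N_1-1}.$$

Then $1/(2N)\le q\le1/N$, $\ N_1<2N$, and $1/(3N)\le\omega\le1/N$. The largest rate of ascent per unit of gradient size is measured by

$$\Gamma=\sup_{X,\ \nu>0}\frac{-\mu\,h_\nu(X)}s,\qquad \Gamma_0=\sup_X\frac{-\mu\,h_0(X)}s\le\Gamma,$$

where $X$ ranges over admissible scalars with $s>0$.

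**Lemma 1.** *Let $K=\rho\sqrt{d-1}$.*

*(a) Condition (4) holds if $d=1$ and $\delta\sqrt\rho<1$. It also holds if*

$$\delta\sqrt\rho+\frac{\delta^2\rho}4+\frac{K\Gamma}2<1.$$

*(b) For $d\ge2$ and $n<\infty$, the hypothesis of Theorem 1(b) holds if $K\Gamma_0>8$. It also holds if $N>4$ and $K\Gamma_0>2(1-4/N)^{-1/2}$.*

In the example behind (b), one coordinate carries the signal and half of the second moment, so it descends slowly. The other $d-1$ coordinates share the remaining half and climb.

## 3. Uphill Drift of One Coordinate

We now bound $\Gamma$ from above and $\Gamma_0$ from below. All $o(1)$ terms are uniform in $n$ and $\beta_1$. Proofs are in Appendix C.

### 3.1 Upper Bounds

**Lemma 2.** *(a) As $N\to\infty$,*

$$\Gamma\le(1+o(1))\sup_{p\ge1/n}\sqrt p\;N^{-(1-o(1))Np}+N^{-1+o(1)}.$$

*(b) If $N>3n$, then $\Gamma\le\dfrac{n\omega^2}{16}\left(1-\dfrac{3n}N\right)^{-4}$.*

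In part (a), $p$ is the probability of a large gradient. Such gradients contribute at most $s\sqrt p$ to the mean. The factor $N^{-Np}$ is the probability that none occurs in $N\ln N$ steps. In part (b), the memory covers many passes over the data, and the bias comes from the third moment.

### 3.2 Lower Bounds

Two-point laws of the type used by Reddi et al. (2018) match these bounds.

**Lemma 3.** *Let $n<\infty$, and let $p\in(0,1/3]$ be a multiple of $1/n$. In each case below, some admissible $X$ has the stated properties.*

*(a) Fix $\lambda<1/2$. If $N\to\infty$ and $1/(4N\ln N)\le p\le\lambda/N$, then*

$$\mu/s\ge(1-o(1))\sqrt p,\qquad -h_0(X)\ge(1-o(1))\,N^{-(1+o(1))Np}.$$

*(b) If $Np\ge1/8$, then $\min\{\mu/s,-h_0(X)\}\ge c\,\omega/\sqrt p$ for a universal $c>0$. If $p\to0$ and $Np\to\infty$, one can take $c=1/4-o(1)$.*

Take $p$ in (b) to be the least multiple of $1/n$ that is at least $1/(8N)$. Then $p\le\max\{1/n,1/(4N)\}$. So for all $n$ and $N$ there is an admissible $X$ with $h_0(X)<0<\mu$ and

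$$\Gamma_0\ge\min\{\mu/s,-h_0(X)\}^2\ge c_0\min\{1/N,\ n/N^2\},\tag{5}$$

where $c_0>0$ is universal.

## 4. Matching Conditions for Adam

Below, $c,C>0$ are universal constants. Along a sequence of classes, we call $N_c$ a *sharp threshold for $N$* if the following holds for every $\varepsilon>0$, far enough along the sequence and uniformly over $\beta_1<\sqrt{\beta_2}$:

- Adam converges when $N\ge(1+\varepsilon)N_c$;
- Adam diverges when $N\le(1-\varepsilon)N_c$.

Proofs are in Appendix D.

### 4.1 Results in One Dimension

**Theorem 2.** *On $\mathcal C(n,1,\rho)$, Adam converges if*

$$1-\sqrt{\beta_2}<\max\left\{\frac1\rho,\ \frac1{\sqrt{n\rho}}\right\},$$

*and diverges if $N\le c\min\{\rho,\sqrt{n\rho}\}$. If $\rho\to\infty$ and $n/\rho\to\infty$, then $\rho/2$ is a sharp threshold for $N$.*

For example, the default pair $(0.9,0.999)$ converges on every one-dimensional problem in the class with $\rho\le1999$, whatever $n$ is.

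### 4.2 Results in Higher Dimensions

**Theorem 3.** *Let $d\ge2$, and let $N_\star$ be as in (2). On $\mathcal C(n,d,\rho)$, Adam converges if $N\ge CN_\star$ and diverges if $N\le cN_\star$.*

**Theorem 4.** *Let $d\ge2$ and $K\to\infty$. In each regime of Table 1, the listed value is a sharp threshold.*

**Table 1.** Sharp thresholds, with $K=\rho\sqrt{d-1}$.

| Regime | Threshold for | Value |
|---|---|---|
| (i) $K^2/n\to0$, including $n=\infty$ | $N$ | $K^2/(16e\ln K)$ |
| (ii) $\ln K/\ln n\to\gamma\in(\tfrac12,1)$ | $N$ | $(\gamma-\tfrac12)\,n$ |
| (iii) $K/n\to\infty$, with $n,d\to\infty$ | $N+N_1$ | $\sqrt{nK/32}$ |

For $n=\infty$, adding a second coordinate raises the required memory from order $\rho$ to order $\rho^2/\ln\rho$. In regimes (i) and (ii), momentum does not affect the boundary to leading order. In regime (iii) it helps, because the two memory lengths add.

### 4.3 Necessity of the Coupling Condition

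**Theorem 5.** *If $\beta_1^2>\beta_2$, there is an $n_0(\beta_1,\beta_2)$ such that Adam diverges on $\mathcal C(n,d,\rho)$ for all $n\ge n_0$, all $d\ge2$ and all $\rho>1$.*

The value $\rho=1$ means exact gradients. So above the curve $\beta_1^2=\beta_2$, no positive level of relative noise is safe, however close $\beta_2$ is to one.

### 4.4 Consequences under Bounded Variance

The same thresholds govern problems without strong growth. Let $\mathcal E$ be the least number such that $\liminf_t\|\nabla F(x_t)\|\le\mathcal E\sigma$ almost surely, for all $\sigma,\eta,\nu,x_1$ and all problems satisfying Assumption 1 with $n=\infty$ and $\mathbb E\|\nabla f-\nabla F\|^2\le\sigma^2$.

**Corollary 1.** *For fixed $d$, as $\beta_2\to1$ and uniformly over $\beta_1<\sqrt{\beta_2}$,*

$$\mathcal E\sim(2N)^{-1/2}\quad(d=1),\qquad\qquad \mathcal E\sim\left(\frac{d-1}{8eN\ln N}\right)^{1/4}\quad(d\ge2).$$

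*The lower bounds hold for finite sums of convex functions.*

## 5. Conclusion

We located the worst-case boundary between convergence and divergence of Adam up to universal constants, and found its leading constant in three regimes. The positive results require smooth components and independent sampling, and we have not optimized the constant in the convergence rate. The corresponding boundaries for random reshuffling and for non-smooth objectives are not addressed here. Neither are the curve $\beta_1^2=\beta_2$ itself and the case of small $n$ above it.

## References

- Ahn, K. and Cutkosky, A. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.
- Ahn, K., Zhang, Z., Kook, Y., and Dai, Y. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.
- Bai, Z., Zhao, J., Zhou, Z., Xu, Z.-Q. J., and Zhang, Y. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
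- Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Dereich, S. and Jentzen, A. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Liu, Z. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- Reddi, S. J., Kale, S., and Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.
- Shi, N., Li, D., Hong, M., and Sun, R. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.
- Wang, B., Fu, J., Zhang, H., Zheng, N., and Chen, W. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. *NeurIPS*, 2023.
- Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
- Xie, Y.-F., Zhang, Y.-J., Zhao, P., and Zhou, Z.-H. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.
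- Zhang, Y., Chen, C., Shi, N., Sun, R., and Luo, Z.-Q. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
- Zhang, Y., Li, B., Chen, C., Luo, Z.-Q., and Sun, R. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A. Related Work

**Adam with Fixed Discount Factors.** The closest works are Zhang et al. (2022; 2026), which build on Shi et al. (2021). We take from them the smooth finite-sum class with a growth condition, the step size $\eta/\sqrt t$, and the phase-transition question. They also treat shuffled orders, which we do not. To our knowledge, matching conditions in $(n,d,\rho)$ were not previously known. Our scalar examples retune the rare-gradient construction of Reddi et al. (2018). Bai et al. (2026) study a different phase diagram, concerning local stability on degenerate polynomials.

**Drift and Decoupling.** Dereich & Jentzen (2024) introduced the Adam vector field and proved convergence to its zeros under suitable assumptions. Theorem 1(a) uses the familiar averaging argument of stochastic approximation. Comparing the preconditioner with one that is independent of a given sample is also standard (Ward et al., 2019; Défossez et al., 2022; Wang et al., 2023). Our contribution is to solve the resulting extremal problem over gradient distributions. For bounded gradients, an upper bound with the exponent $1/4$ of Corollary 1 already follows from Défossez et al. (2022).

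**Adam through Online Learning.** Ahn & Cutkosky (2024) and Xie et al. (2026) obtain optimal non-smooth rates for variants of Adam. Liu (2026) treats the classical update with a randomly scaled learning rate. These analyses tune the discount factors to the target accuracy, whereas we hold them fixed.

## B. Omitted Details for Section 2

### B.1 Proof of Theorem 1(a)

In this proof, $C$ denotes constants independent of $\nu$, $t$ and $T$. Let $\mathcal F_r=\sigma(\xi_1,\dots,\xi_{r-1})$, and put

$$S_r=\big(\mathbb E_\xi\|\nabla f(x_r;\xi)\|^2\big)^{1/2},\qquad V_r=\sum_{l<r}(1-q)^{r-1-l}\|g_l\|.$$

Each coordinate of $\sqrt{v_{r-1}}$ is at most $V_r$. By (3), $\|\Delta_t\|\le C$. Hence, for $l\le r$,

$$\|x_r-x_l\|+|S_r-S_l|\le C(r-l)\eta_l.\tag{6}$$

For a sequence $Z=(Z_k)_{k\ge0}$, let $\|Z\|_b^2=\sum b_kZ_k^2$ and $U(Z)=\sum a_kZ_k/(\nu+\|Z\|_b)$. By (3), $|U|\le B$. Comparing numerators and denominators separately gives

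$$|U(Z)-U(X)|\le2B\min\left\{1,\ \frac{\|Z-X\|_b}{\nu+\|X\|_b}\right\}.\tag{7}$$

**Freeze the Iterate.** Fix integers $1\le I\le J$ with $\beta_2^{J/2}\le1/2$. Let $t=r+J-1$, condition on $\mathcal F_r$, and fix a coordinate $j$. Define two sequences:

- $Z_k=g_{t-k,j}$ for $k<t$, and $Z_k=0$ otherwise;
- $X_k=\partial_jf(x_r;\xi_{t-k})$ for $k<J$, extended by fresh independent copies for $k\ge J$.

Let $\mu$ and $s$ be the mean and root mean square of $X_0$. We may assume $\mu\ne0$, since otherwise this coordinate contributes nothing below. By (6) and $\eta_r\le\sqrt J\,\eta_t$,

$$\|Z-X\|_b\le D:=C\eta_t+\beta_2^{J/2}\big(V_r+\|(X_{J+k})_k\|_b\big).$$

The variable $D$ is independent of $X_0,\dots,X_{J-1}$, and $\mathbb ED\le C\eta_t+\beta_2^{J/2}(V_r+s)$.

Let $E$ be the event that $|X_k|\ge|\mu|/2$ for some $k<I$. Cauchy–Schwarz gives $\mathbb P(|X_0|\ge|\mu|/2)\ge\mu^2/(4s^2)$. Therefore

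$$|\mu|\,\mathbb P(E^c)\le|\mu|\,e^{-I\mu^2/(4s^2)}\le s/\sqrt I.$$

On $E$ we have $\|X\|_b\ge\theta|\mu|$ with $\theta=\sqrt{b_I}/2$. On $E^c$ we use $\min\{1,D/\nu\}\le(s+D)/(\nu+s)$. Then (7) yields

$$|\mu|\,\mathbb E|U(Z)-U(X)|\le\frac{2Bs}{\nu+s}\left(\frac{\mathbb ED}\theta+\frac{s+\mathbb ED}{\sqrt I}\right).$$

The update $\Delta_{t,j}$ equals $U(Z)$ times a bias-correction factor that lies within $2\beta_2^{J/2}$ of one. Also $\mathbb E|U(X)|\le Bs/(\nu+s)$ by Jensen's inequality, and $\mathbb EU(X)=h_\nu(X_0)$.

Given $\varepsilon>0$, choose first $I$ and then $J$ large. Sum over coordinates using $s\le S_r$. Smoothness and (6) give $F(x_{t+1})-F(x_t)\le-\eta_t\langle\nabla F(x_r),\Delta_t\rangle+C\eta_t^2$, so

$$
\begin{aligned}
\mathbb E[F(x_{t+1})-F(x_t)\mid\mathcal F_r]\le{}&-\eta_t\big\langle\nabla F(x_r),h_\nu(\nabla f(x_r;\xi))\big\rangle\\
&+\varepsilon\eta_t\,\frac{S_r(S_r+V_r)}{\nu+S_r}+C\eta_t^2.
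\end{aligned}\tag{8}
$$

**Sum the Descent Inequalities.** Fix $t_0\ge1$. Let $\tau\ge t_0$ be a stopping time for $(\mathcal F_r)$ such that $S_r^2\le\rho\|\nabla F(x_r)\|^2$ for $t_0\le r<\tau$. For these $r$, condition (4) applies and $\Phi(S_r)\le\rho\,\Phi(\|\nabla F(x_r)\|)$. Set

$$\Sigma=\mathbb E\sum_{r=t_0}^T\mathbf 1\{r<\tau\}\,\eta_{r+J-1}\,\Phi(\|\nabla F(x_r)\|).$$

To control the term containing $V_r$, take $l<r$ and let $\zeta=C(r-l)\eta_l$ be the bound in (6). Since $\mathbb E[\|g_l\|\mid\mathcal F_l]\le S_l$ and $\Phi$ is 1-Lipschitz,

$$\mathbb E\left[\mathbf 1\{r<\tau\}\frac{S_r\|g_l\|}{\nu+S_r}\right]\le\mathbb E\big[\mathbf 1\{l<\tau\}\Phi(S_l+\zeta)\big]\le\mathbb E\big[\mathbf 1\{l<\tau\}\Phi(S_l)\big]+\zeta.$$

Summing with weights $\eta_{r+J-1}(1-q)^{r-1-l}$ gives at most $\rho\Sigma/q+C\ln T$. Here the indices $l<t_0$ contribute only a constant.

Now multiply (8) by $\mathbf 1\{r<\tau\}$, take expectations, and sum over $t_0\le r\le T$. The left side telescopes and is at least $-C$. Hence

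$$\big(\kappa-\varepsilon\rho(1+1/q)\big)\,\Sigma\le C\ln T.$$

For small $\varepsilon$ this gives $\Sigma\le C\ln T$. Taking $t_0=1$ and $\tau=\infty$ proves convergence.

For the second claim, fix $z>\sigma/\sqrt{\rho-\rho_1}$, and let $\tau$ be the first $r\ge t_0$ with $\|\nabla F(x_r)\|<z$. This stopping time has the required property, so

$$\mathbb P(\tau=\infty)\,\Phi(z)\sum_{r=t_0}^T\eta_{r+J-1}\le C\ln T.$$

Letting $T\to\infty$ shows that $\tau<\infty$ almost surely. As $t_0$ and $z$ are arbitrary, the claim follows. ∎

### B.2 Proof of Theorem 1(b)

Let $g^{(1)},\dots,g^{(n)}$ be the values of $g$, and let $\bar g=\mathbb Eg$. We extend the linear functions with these gradients to a problem in the class.

**Construct the Problem.** Choose orthonormal coordinates $(u,y_2,\dots,y_d)$ with $u=\langle\bar g,x\rangle/\|\bar g\|$. They serve only to define the functions, and Adam still runs in the original coordinates. Write

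$$g^{(i)}=\|\bar g\|\,(1+\alpha_i,\gamma_{i2},\dots,\gamma_{id}).$$

The coefficients $\alpha_i,\gamma_{ij}$ have mean zero over $i$, and $\varrho:=\mathbb E[\alpha_i^2+\sum_j\gamma_{ij}^2]<\rho-1$.

Choose two smooth functions:

- a convex $\phi\ge0$, with $\phi=0$ on $(-\infty,-1]$ and $\phi'=1$ on $[0,\infty)$;
- a cutoff $\chi$ with values in $[0,1]$, with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[R,\infty)$, and $|\chi'|\le2/R$.

Define

$$\frac{f(x;i)}{\|\bar g\|}=(1+\alpha_i)\phi(u)+2\chi(u)\sum_j(1-\cos y_j)+\sum_j\gamma_{ij}\Big(y_j-\tfrac12\chi(u)^2\sin2y_j\Big).$$

All derivatives of positive order are bounded, and $F\ge0$. On the half-space $u\ge R$ we have $\nabla f(x;i)=g^{(i)}$.

**Verify Strong Growth.** First omit the gradient terms containing $\chi'$. Then

$$\|\nabla F\|^2/\|\bar g\|^2=Q:=(\phi')^2+4\chi^2\sum_j\sin^2y_j.$$

The components of $(\nabla f-\nabla F)/\|\bar g\|$ are $\alpha_i\phi'$ and $\gamma_{ij}(1-\chi^2+2\chi^2\sin^2y_j)$. By convexity of the square and $1-\chi^2\le(\phi')^2$,

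$$(1-\chi^2+2\chi^2\sin^2y_j)^2\le1-\chi^2+4\chi^2\sin^4y_j\le Q.$$

So the variance is at most $\varrho\,Q\|\bar g\|^2$. The omitted terms are uniformly $O(1/R)$, and they occur only where $Q\ge1$. Since $\varrho<\rho-1$, Assumption 2 holds for large $R$.

**Follow the Trajectory.** Feed Adam i.i.d. copies of $g$. These are bounded and $\nu>0$, so $\Delta_t$ differs by $o(1)$ from a bounded stationary ergodic sequence with mean $h_\nu(g)$. The ergodic theorem and summation by parts give

$$\frac{\sum_{t\le T}\eta_t\Delta_t}{\sum_{t\le T}\eta_t}\to h_\nu(g)\quad\text{almost surely}.$$

Because $\langle\bar g,h_\nu(g)\rangle<0$, the displacement $u_t-u_1$ tends to $+\infty$, and its infimum is almost surely finite. For $u_1$ large enough, this trajectory stays in $u\ge R$ with probability at least $0.99$. On that event it coincides with Adam's trajectory on our problem, and $F(x_t)\to\infty$. ∎

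### B.3 Proof of Lemma 1

**Part (a).** Let $\mu_j,s_j,h_j$ be the mean, root mean square and drift of coordinate $j$, and let $\bar g=\mathbb Eg\ne0$. Lemma 4 in Appendix E gives

$$\mu_jh_j\ge W_j|\mu_j|(|\mu_j|-\delta s_j),\qquad \frac1{\nu+s_j}\le W_j\le\frac1\nu.$$

Call $j$ *good* if $|\mu_j|>\delta s_j$, and *bad* otherwise. Let $A_+^2$ and $A_-^2$ be the sums of $s_j^2$ over good and bad coordinates. By Cauchy–Schwarz,

$$\sum_{\text{good}}|\mu_j|(|\mu_j|-\delta s_j)\ge\sum_j|\mu_j|(|\mu_j|-\delta s_j)\ge(1-\delta\sqrt\rho)\|\bar g\|^2>0.$$

This settles $d=1$, and shows that at most $d-1$ coordinates are bad. Their total contribution is at least

$$-\min\Big\{\Gamma\sqrt{d-1}\,A_-,\ \frac{\delta^2A_-^2}{4\nu}\Big\}.$$

Using $A_+^2+A_-^2\le\rho\|\bar g\|^2$, we obtain

$$
\begin{aligned}
(\nu+A_+)\langle\bar g,h_\nu(g)\rangle&\ge(1-\delta\sqrt\rho)\|\bar g\|^2-\Gamma\sqrt{d-1}\,A_+A_--\tfrac14\delta^2A_-^2\\
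&\ge\Big(1-\delta\sqrt\rho-\frac{K\Gamma}2-\frac{\delta^2\rho}4\Big)\|\bar g\|^2.
\end{aligned}
$$

Since $A_+\le\sqrt\rho\,\|\bar g\|$, condition (4) follows.

**Part (b).** Put $A=\sqrt{\rho/2}\ge1$ and $p=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Let

$$G=\begin{cases}1+\sqrt{(A^2-1)(1-p)/p}&\text{with probability }p,\\ 1-\sqrt{(A^2-1)p/(1-p)}&\text{otherwise.}\end{cases}$$

Then $\mathbb EG=1$ and $\mathbb EG^2=A^2$. The larger value has the larger modulus, so each $G_k$ is negatively correlated with the preconditioner. Hence $h_0(G)\le\mathbb Ev^{-1/2}$. We bound this in two ways.

- Since $G^2\le3A^2$, Lemma 5 gives $h_0(G)\le(1-4/N)^{-1/2}/A$ for $N>4$.
- If $A\ge4$, then $|G|\ge A/4$, so $h_0(G)\le4/A$. If $A<4$, the constant $G=1$ can be used instead and satisfies the same bound.

Take an admissible $X$ with $s=1$ and $-\mu h_0(X)$ close to $\Gamma_0$. Let $g$ have first coordinate $G$ and all other coordinates $AX/\sqrt{d-1}$. Then $\mathbb E\|g\|^2\le\rho<\rho\|\mathbb Eg\|^2$, and

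$$\langle\mathbb Eg,h_0(g)\rangle=h_0(G)+\frac K{2A}\,\mu h_0(X)<0$$

under either hypothesis. For any $\nu>0$, a large multiple of $g$ meets the requirement of Theorem 1(b). ∎

## C. Omitted Details for Section 3

### C.1 Proof of Lemma 2

By scaling and symmetry, assume $s=1$ and $h:=h_\nu(X)<0<\mu$. Lemma 4 then gives $\mu\le N^{-1/2}$. Let $W$ be as in that lemma.

**Part (a).** Take $N$ large, and set

$$r=\lceil\ln^2N\rceil,\qquad M=r^2,\qquad y_1=\sqrt N/M^2,\qquad p_1=\mathbb P(|X|>y_1).$$

If $p_1=0$, Lemma 5 gives $W=O(1)$, so $-\mu h\le Wq/4=O(1/N)$. We may therefore assume $p_1>0$, and hence $p_1\ge1/n$.

*Step 1: pass to a clipped mean.* Choose $y\ge0$ with

$$\mathbb P(|X|>y)\le M/N\le\mathbb P(|X|\ge y).$$

Let $Y$ be $X$ clipped to $[-y,y]$, let $Z=X-Y$, and put $\Xi=\sqrt{\mathbb EY^2/v}$.

We have $Y^2\le(N/M)\,\mathbb EY^2$ and $v\ge\sum b_kY_k^2$. Lemma 5 therefore gives

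$$\mathbb E\,\Xi^{2r}\le(1-1/N-1/r)^{-r}=O(1),$$

which also holds trivially if $Y=0$. In particular $W\sqrt{\mathbb EY^2}=O(1)$. Apply Lemma 4 to $Y$ and Lemma 6 to $Z$ to get

$$h=W\,\mathbb EY+O(M/\sqrt N).\tag{9}$$

If $\mathbb EY\ge0$, then $-\mu h=O(M/N)$ and we are done. Otherwise $\mathbb EZ=\mu+|\mathbb EY|$. Cauchy–Schwarz then yields

$$|\mathbb EY|\le\mathbb EZ\le\epsilon:=\sqrt{M/N},\qquad \mu\le\mathbb EZ\le\sqrt{p_1}+\frac{y_1M}N=\sqrt{p_1}+\frac1{M\sqrt N}.\tag{10}$$

*Step 2: relate the drift to small denominators.* With $\theta=1/\ln N$,

$$\frac{|\mathbb EY|}{\sqrt v}\le\min\Big\{\Xi,\frac\epsilon{\sqrt v}\Big\}\le(1+\theta)\min\Big\{1,\frac\epsilon{\sqrt v}\Big\}+\Xi\,\mathbf 1\{\Xi>1+\theta\}.$$

The last term has expectation at most $\mathbb E\,\Xi^{2r}/(1+\theta)^{2r-1}=O(1/N)$. Since $W\le\mathbb Ev^{-1/2}/(1-q)$, equation (9) gives

$$-\mu h\le(1+o(1))\,\mu\,\mathbb E\min\{1,\epsilon/\sqrt v\}+O(M/N).\tag{11}$$

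*Step 3: bound the probability of a small denominator.* Let $0<u\le M^{-4}$. The event $v\le u$ forces $|X_k|\le y_1$ at every lag with $\beta_2^k\ge M^4u$. There are at least $(N-1)\ln(1/(M^4u))$ such lags. Consequently

$$\mathbb P(v\le u)\le(M^4u)^\alpha,\qquad \alpha:=\min\Big\{(N-1)p_1,\ \frac12-\frac1{\ln N}\Big\}.$$

This bound is trivial for $u>M^{-4}$. Integrating,

$$\mathbb E\min\{1,\epsilon/\sqrt v\}=\int_0^1\mathbb P(v\le\epsilon^2/z^2)\,dz\le\frac{(M^5/N)^\alpha}{1-2\alpha}\le N^{-(1-o(1))\alpha}.$$

The last step uses $-\ln(1-2\alpha)\le3\alpha\ln\ln N$, which follows from convexity on the range of $\alpha$.

If $\alpha=1/2-1/\ln N$, the right side of (11) is at most $N^{-1+o(1)}$. Otherwise put $p=\max\{p_1,1/(MN)\}\ge1/n$. Then (10) gives $\mu\le(1+M^{-1/2})\sqrt p$, and $\alpha\ge(N-1)p-1/M$. Since $N^{1/M}\to1$, inequality (11) proves the claim.

**Part (b).** Let $\psi(z)=1/(\nu+\sqrt z)$ and $v^{(k)}=v-b_kX_k^2$. The function $\psi$ is convex and decreasing, and $v^{(k)}$ is independent of $X_k$. Thus

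$$\mathbb E[X_k\psi(v)]\ge\mu\,\mathbb E\psi(v^{(k)})-b_k\,\mathbb E|X|^3\;\mathbb E|\psi'(v^{(k)})|.$$

Here $\mathbb E\psi(v^{(k)})\ge1/(1+\nu)$ and $\mathbb E|X|^3\le\sqrt n$. The weighted AM–GM inequality gives

$$|\psi'(z)|\le\frac{z^{-\alpha}}{2(1+\nu)^2},\qquad \alpha=\frac12+\frac1{1+\nu}\le2.$$

As shown in the proof of Lemma 4, $v^{(k)}$ stochastically dominates $\beta_2v$. Lemma 5 with $r=2$ and $R=n$ then gives $\mathbb E(v^{(k)})^{-\alpha}\le(1-3n/N)^{-2}$. Summing with weights $a_k$,

$$h\ge\frac{\mu-\tilde\delta}{1+\nu},\qquad \tilde\delta=\frac{\omega\sqrt n}{2(1-3n/N)^2}.$$

Hence $-\mu h\le\tilde\delta^2/4$. ∎

### C.2 Proof of Lemma 3

Let $X=1$ with probability $p$ and $X=-z$ otherwise, where $0<z<p/(1-p)\le1/2$. Then $\mu=p-(1-p)z>0$ and $p\le s^2\le p/(1-p)$. Define

$$W^+=\sum_ka_k\,\mathbb E[v^{-1/2}\mid X_k=1],\qquad W^-=\sum_ka_k\,\mathbb E[v^{-1/2}\mid X_k=-z].$$

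We have $W^+\le\mathbb Ev^{-1/2}\le W^-$, and

$$-h_0(X)=(1-p)zW^--pW^+=(p-\mu)(W^--W^+)-\mu W^+.\tag{12}$$

Lemma 6, applied to $Z=\mathbf 1\{X=1\}$, gives

$$pW^+\le N^{-1/2}+\tfrac32\,p\sqrt N.\tag{13}$$

**Part (a).** Take $\theta=1/\ln N$ and $z=\theta p$, so that $\mu/s\ge(1-o(1))\sqrt p$. Let

$$\ell=\big\lceil N\ln\big(1/(\theta^3p)\big)\big\rceil=(1+o(1))N\ln N.$$

Conditionally on $X_0=\dots=X_{\ell-1}=-z$, the mean of $v$ is at most $z^2+\beta_2^\ell p\le(1+\theta)z^2$. Jensen's inequality, (12) and (13) give

$$-h_0(X)\ge\frac{(1-p)^{\ell+1}}{\sqrt{1+\theta}}-O(N^{-1/2}).$$

Finally, $(1-p)^{\ell+1}=N^{-(1+o(1))Np}$. This dominates the error term because $Np\le\lambda<1/2$.

**Part (b).** The function $u\mapsto(u+b_kz^2)^{-1/2}-(u+b_k)^{-1/2}$ is convex and decreasing. Apply Jensen's inequality to $v-b_kX_k^2$, whose mean is at most $s^2$. The mean value theorem then gives

$$W^--W^+\ge\frac{\omega(1-z^2)}{2\big(p/(1-p)+1/N\big)^{3/2}}\ge\frac\omega{80\,p^{3/2}}.\tag{14}$$

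Also $W^+\le6/\sqrt p$. For $1/8\le Np\le3$ this follows from (13). For $Np>3$ it follows from Lemma 5, which gives

$$W^+\le p^{-1/2}\Big(1-\frac{1+1/p}N\Big)^{-1/2}.\tag{15}$$

Choose $z$ so that $\mu=10^{-4}\omega$. This is possible, with $\mu\le p/2$, because $\omega\le8p$. Then (12) gives $-h_0(X)\ge\omega/(200\sqrt p)$, which proves the first claim.

If $p\to0$ and $Np\to\infty$, choose $\mu=\omega/4=o(p)$ instead. By (12), (15) and the first inequality in (14),

$$-h_0(X)\ge\big(\tfrac12-\tfrac14-o(1)\big)\frac\omega{\sqrt p},\qquad \frac\mu s=\big(\tfrac14-o(1)\big)\frac\omega{\sqrt p}.\qquad∎$$

## D. Omitted Details for Section 4

The class with $n=\infty$ contains all finite sums. For divergence it therefore suffices to treat finite $n$, taken large when needed.

### D.1 Proof of Theorem 2

The stated convergence condition is exactly $\delta\sqrt\rho<1$, so Lemma 1(a) and Theorem 1(a) apply.

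If $N\le c\min\{\rho,\sqrt{n\rho}\}$ with $c$ small, the variable in (5) has $s^2<\rho\mu^2$ and $\mu h_0<0$. A large multiple of it satisfies the hypothesis of Theorem 1(b).

For the sharp threshold it remains to consider $N\asymp\rho$. Since $q\sim1/(2N)$, convergence holds for $N\ge(1+\varepsilon)\rho/2$. If $N\le(1-\varepsilon)\rho/2$, choose a multiple $p$ of $1/n$ with $p\sim(1+\varepsilon)/\rho$. Then $Np\le(1-\varepsilon^2)/2+o(1)$. Lemma 3(a) gives $\mu h_0<0$ and $s^2/\mu^2\le(1+o(1))/p<\rho$, so Adam diverges. ∎

### D.2 Proof of Theorem 3

The function $n\mapsto n\ln(1+K^2/n)$ is increasing. For $2\le K\le n$, it follows that

$$K\le N_\star\le\min\{2n,\ K^2/\ln K\}.\tag{16}$$

Write $\Lambda=N\ln N$.

**Convergence.** Let $N\ge CN_\star$ with $C$ large. Then $\delta^2\rho\le\min\{K/N,\ nK/N^2\}\le1/C$. By Lemma 1(a), it suffices to show $K\Gamma\le1$.

*Case 1: $K\ge n^{3/4}$.* Here $N_\star\ge\frac12\max\{n,\sqrt{nK}\}$, so Lemma 2(b) gives $K\Gamma=O(C^{-2})$.

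*Case 2: $K<n^{3/4}$.* Monotonicity in $n$ gives $N_\star\ge\frac23K^{4/3}$. So $N$ is large and $K\le N^{3/4}$. The second term of Lemma 2(a) thus contributes at most $1/2$ to $K\Gamma$.

The first term is at most

$$2\sup_{p\ge1/n}\sqrt p\,e^{-p\Lambda/2}\le2\Lambda^{-1/2}e^{-\Lambda/(4n)}.$$

Since $\Lambda\ge N\ln K\ge Cn\ln(1+K^2/n)$, we have

$$\Lambda\ge(C\ln2)\min\{n,K^2\},\qquad e^{-\Lambda/(4n)}\le\min\{1,\sqrt n/K\}.$$

So the first term contributes at most $2/\sqrt{C\ln2}\le1/2$ to $K\Gamma$.

**Divergence.** Let $N\le cN_\star$ with $c$ small. By Lemma 1(b), it suffices to show $K\Gamma_0>8$. If $K>n$, this follows from (5). It also follows from (5) if $K\le n$ and $N\le c_1K$, for a small universal $c_1$.

The remaining case is $K\le n$ and $c_1K<N\le cN_\star$. By (16), taking $c$ small forces both $K$ and $N$ to be large, and it gives

$$\Lambda\le2N\ln K\le2cn\ln(1+K^2/n)\le2cK^2.$$

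Let $p$ be the least multiple of $1/n$ with $p\ge1/(2\Lambda)$. Then $p\le\max\{1/n,1/\Lambda\}$ and $Np\le1/4$. Lemma 3(a) gives $\Gamma_0\ge\frac12\sqrt p\,e^{-2p\Lambda}$.

- If $\Lambda\le n$, then $p\Lambda\le1$, so $K\Gamma_0\ge1/(4e^2\sqrt c)$.
- If $\Lambda>n$, then $p=1/n$ and $\ln(1+K^2/n)>1/(2c)$. In this case $K\Gamma_0\ge\frac12(K^2/n)^{1/2}(1+K^2/n)^{-4c}$.

Both bounds exceed $8$ for small $c$. ∎

### D.3 Proof of Theorem 4

In each regime the listed value $N_c$ has the same order as $N_\star$, and $N\le N+N_1\le3N$. By Theorem 3 we may assume $N\asymp N_c$.

Then $N\to\infty$ and $\delta^2\rho\to0$. Indeed, $\delta^2\rho\le K/N$ in regimes (i) and (ii), while $\delta^2\rho\le n\rho/N^2=O(d^{-1/2})$ in regime (iii). By Lemma 1, Adam eventually converges if $\limsup K\Gamma<2$, and eventually diverges if $\liminf K\Gamma_0>2$.

**Regime (i).** Here $\Lambda=N\ln N\sim2N\ln K=o(n)$. The function $\sqrt p\,e^{-p\Lambda}$ is maximized at $p=1/(2\Lambda)$, which multiples of $1/n$ approximate with vanishing relative error. Lemmas 2(a) and 3(a) give

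$$\Gamma\sim\Gamma_0\sim(2e\Lambda)^{-1/2}\sim\frac2K\sqrt{\frac{N_c}N}.$$

**Regime (ii).** Now $N\asymp n$, so the supremum in Lemma 2(a) is attained at $p=1/n$. Hence

$$K\Gamma\le n^{\gamma-1/2-N/n+o(1)}+n^{\gamma-1+o(1)},$$

which tends to zero if $N\ge(1+\varepsilon)N_c$. If $N\le(1-\varepsilon)N_c$, Lemma 3(a) with $p=1/n$ gives $K\Gamma_0\ge n^{\gamma-1/2-N/n-o(1)}\to\infty$.

**Regime (iii).** Here $N/n\to\infty$. Lemmas 2(b) and 3(b), with $p=1/n$, give

$$\Gamma\sim\Gamma_0\sim\frac{n\omega^2}{16}\sim\frac2K\Big(\frac{N_c}{N+N_1}\Big)^2.\qquad∎$$

### D.4 Proof of Theorem 5

Here constants depend only on $(\beta_1,\beta_2)$. For an integer $\ell\ge1$, let

$$X=\begin{cases}2\ell&\text{with probability }1/n,\\ -1&\text{with probability }\ell/n,\\ 0&\text{otherwise.}\end{cases}$$

Its mean is $\mu=\ell/n>0$. Put $p=(\ell+1)/n$, $\ b=\sqrt{\beta_2}$ and $z=(1-p)\beta_1$. For large $n/\ell$ we have $(b+\beta_1)/2\le z\le\beta_1$. Thus $z=b^{1-\alpha}$, with $\alpha$ in a fixed compact subinterval of $(0,1)$.

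Conditioning on the lag of the most recent nonzero sample gives

$$h_\nu(X)=p\,\mathbb E\big[m\,\Psi(\sqrt v)\ \big|\ X_0\ne0\big],\qquad \Psi(y)=\sum_{k\ge0}\frac{z^k}{\nu+b^ky}.$$

The $k$-th term is within a factor of two of $\min\{(z/b)^k/y,\ z^k/\nu\}$. This grows geometrically until $b^ky\approx\nu$ and decays geometrically afterwards. Therefore $\Psi(y)\asymp\nu^{-\alpha}y^{\alpha-1}$ for $y\ge\nu$.

Given $X_0\ne0$, we have $\sqrt v\ge\sqrt{b_0}\,|X_0|$ and $\mathbb E|m-a_0X_0|\le3\ell/n$. Given $X_0=-1$, Markov's inequality applied to the remaining lags gives $\mathbb P(v>1)\le\mathbb EX^2\le5\ell^2/n$. So for $\nu\le\sqrt{b_0}$,

$$h_\nu(X)\le p\,\nu^{-\alpha}\left[C\ell^{\alpha-1}+\frac{C\ell}n-c\Big(1-\frac{5\ell^2}n\Big)\right].$$

Choose $\ell$ large and then $n_0$ large. For $n\ge n_0$ the bracket is negative, so $h_\nu(X)\to-\infty$ as $\nu\downarrow0$.

Now fix $\nu>0$ and $\rho>1$. Choose $\varepsilon>0$ with $1+\varepsilon^2\mathbb EX^2<\rho$, and set $g=\lambda(1,\varepsilon X,0,\dots,0)$. Then $\mathbb E\|g\|^2<\rho\|\mathbb Eg\|^2$, and for large $\lambda$,

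$$\langle\mathbb Eg,h_\nu(g)\rangle\le\lambda\big(1+\varepsilon\mu\,h_{\nu/(\lambda\varepsilon)}(X)\big)<0.$$

Theorem 1(b) applies. ∎

### D.5 Proof of Corollary 1

Let $\rho_c=2N$ for $d=1$, and $\rho_c=\sqrt{8eN\ln N/(d-1)}$ for $d\ge2$.

For $\rho=(1-\varepsilon)\rho_c$ and large $N$, the proofs of Theorems 2 and 4(i) verify (4) with $n=\infty$. Theorem 1(a) with $\rho_1=1$ gives $\mathcal E^2\le1/(\rho-1)$.

For $\rho=(1+\varepsilon)\rho_c$, the same proofs supply a vector $g$ as in Theorem 1(b). In the notation of Appendix B.2, take

$$f(x;i)=\|\bar g\|\,\phi(u)+\langle g^{(i)}-\bar g,x\rangle.$$

These functions are smooth and convex, $F\ge0$, and the variance is a constant $\sigma^2<(\rho-1)\|\bar g\|^2$. By the trajectory argument of Appendix B.2, for a suitable $x_1$ we have $\nabla F(x_t)=\bar g$ for all $t$ with positive probability. Hence $\mathcal E^2\ge1/(\rho-1)$.

Letting $\varepsilon\downarrow0$ gives $\mathcal E\sim\rho_c^{-1/2}$. ∎

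## E. Supporting Lemmas

We use the scalar notation of Section 2.2.

**Lemma 4 (Leaving One Sample Out).** *Let $\nu>0$ and $w=1/(\nu+\sqrt v)$. There is a number $W$ with*

$$\frac1{\nu+s}\le W\le\min\Big\{\frac1\nu,\ \frac{\mathbb Ev^{-1/2}}{1-q}\Big\}$$

*such that, for every square-integrable $Y=\varphi(X)$ and with $Y_k=\varphi(X_k)$,*

$$\Big|\sum_ka_k\mathbb E[Y_kw]-W\,\mathbb EY\Big|\le W\min\big\{\sqrt{q\,\mathbb EY^2},\ q\|Y\|_\infty\big\}.$$

*In particular, $|h_\nu(X)-W\mu|\le W\delta s$ for admissible $X$.*

*Proof.* Let $v^{(k)}=v-b_kX_k^2$ and $w^{(k)}=1/(\nu+\sqrt{v^{(k)}})\ge w$. Set $W=\sum_ka_k\mathbb Ew^{(k)}$.

Delete $X_k$ from the sequence and move every older sample forward by one lag. The resulting second-moment average $\tilde v$ has the same law as $v$, and $v^{(k)}\ge\beta_2\tilde v$. Thus

$$\mathbb Ew\le\mathbb Ew^{(k)}\le\mathbb Ew/(1-q).$$

Together with Jensen's inequality, this gives the bounds on $W$.

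Define $r_k(x)=1-\mathbb E[w\mid X_k=x]/\mathbb Ew^{(k)}$. Since $w^{(k)}$ is independent of $X_k$, we have $0\le r_k\le1$. The last display gives $\mathbb Er_k(X)\le q$, and hence $\mathbb Er_k(X)^2\le q$. Finally,

$$\mathbb E[Y_kw]=\mathbb Ew^{(k)}\,\big(\mathbb EY-\mathbb E[Yr_k(X)]\big).$$

Bound the last expectation by Cauchy–Schwarz or by $q\|Y\|_\infty$, and sum over $k$. ∎

**Lemma 5 (Negative Moments).** *Suppose $s>0$ and $X^2\le Rs^2$. For every integer $r\ge1$ with $1+rR<N$,*

$$\mathbb E\,(s^2/v)^r\le\Big(1-\frac{1+rR}N\Big)^{-r}.$$

*Proof.* Normalize $s=1$. For $t\ge0$, concavity gives $\mathbb E(1-e^{-tb_kX^2})\ge(1-e^{-tRb_k})/R$. For $u\ge0$, comparison with an integral gives

$$\sum_{k\ge0}(1-e^{-u\beta_2^k})\ge\frac1{\ln(1/\beta_2)}\int_0^u\frac{1-e^{-z}}z\,dz\ge(N-1)\ln(1+u),$$

where we used $1-e^{-z}\ge z/(1+z)$. By independence, $\mathbb Ee^{-tv}\le(1+tR/N)^{-\lambda}$ with $\lambda=(N-1)/R>r$. Therefore

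$$\mathbb Ev^{-r}=\frac1{(r-1)!}\int_0^\infty t^{r-1}\,\mathbb Ee^{-tv}\,dt\le\frac{(N/R)^r}{(\lambda-1)\cdots(\lambda-r)}\le\Big(\frac N{N-1-rR}\Big)^r.\qquad∎$$

**Lemma 6 (Rare Values).** *Assume $\beta_1\le\sqrt{\beta_2}$ and $s>0$. Let $Z$ be a function of $X$ such that $|Z|\le|X|$ and $|Z|$ is a nondecreasing function of $|X|$. If $\mathbb P(Z\ne0)\le p<1$, then*

$$\sum_ka_k\,\mathbb E\frac{|Z_k|}{\sqrt v}\le\frac1{\sqrt N}+\frac{p\sqrt N}{1-p}.$$

*Proof.* Assume $Z$ is not almost surely zero, and let $c_k=\mathbb E[|Z_k|/\sqrt v]$. If $v'$ denotes $v$ after exchanging $X_k$ and $X_{k+1}$, then

$$c_{k+1}-c_k=\tfrac12\,\mathbb E\big[(|Z_{k+1}|-|Z_k|)(v^{-1/2}-v'^{-1/2})\big]\ge0,$$

because $v'-v=(b_k-b_{k+1})(X_{k+1}^2-X_k^2)$. Geometric distributions are stochastically ordered, so it suffices to treat $\beta_1=\sqrt{\beta_2}$. In that case $a_k=q(1-q)^k$.

Put $y_k=(1-q)^k|Z_k|$. Almost surely $y_k\to0$, and the maximum $y^*$ is positive and attained. Since $\sqrt v\ge y^*/\sqrt N$,

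$$\sum_ka_kc_k\le q\sqrt N\;\mathbb E\,\frac{\sum_ky_k}{y^*}.$$

Condition on $y^*=z$ and on the first index attaining it. Every other $y_k$ is then conditioned only on $y_k<z$ or on $y_k\le z$, and each of these events has probability at least $1-p$. Summing a geometric series gives

$$\sum_k\mathbb E\big[y_k\mathbf 1\{y_k\le z\}\big]=\mathbb E\sum_k(1-q)^k|Z|\,\mathbf 1\{(1-q)^k|Z|\le z\}\le\frac{pz}q.$$

Thus $\mathbb E[\sum_ky_k/y^*]\le1+p/((1-p)q)$. The claim follows from $q\le1/N$. ∎
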